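# Stabilizing Rate of Large Random Linear Systems with Multiplicative Noise: From Mean Square to Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the optimal stabilizing rate of large linear systems with multiplicative noise, in $p$th moment and in the worst case, over all causal nonlinear policies. The system has $n$ states, $m$ inputs, and $d\ge2$ coefficient pairs mixed by an i.i.d. noise vector $\xi$. The coefficients are known and constant in time. They are drawn once, with i.i.d. centered Gaussian or bounded entries scaled to variance $1/n$, and $m/n\to\alpha\in(0,d-1)$. First, for $1\le p\le\infty$ and noise that is isotropic in the $L^p$ sense, we prove that the optimal rate converges almost surely to
$$\|\xi\|_p\sqrt{1-\frac{\alpha}{d-1}}.$$
One constant linear gain, independent of $p$ and of the noise law, attains this value up to any prescribed relative tolerance. For non-isotropic noise we obtain explicit two-sided bounds. Second, for switching among $d$ modes with arbitrary positive gains and probabilities, the optimal rate converges for every $0<p\le\infty$. The square of its limit is the growth rate of an explicit Bellman-type operator on the unit interval. This determines the limiting resilient rate under adversarial switching, and also the limiting mean-square rate of Jia, Ni and Wang at every positive noise intensity. For uniform switching, the limit is independent of $p$ above an explicit $p_0<1$ and tends to zero as $p\to0$.

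## 1 Introduction

Feedback can give a controllable deterministic linear system any decay rate. Multiplicative noise removes this freedom, because the input that cancels one realization of the dynamics excites another. There is then a fastest achievable rate. A designer would like to know how it depends on the number of actuators, on the noise, and on the sense in which the state must decay. For scalar systems, Athans et al. (1977) found the mean-square threshold, and Ranade and Sahai (2019) treated every moment and the worst case for a random input gain.

For vector systems, most of the theory concerns the second moment. Stabilizability can be tested by Riccati equations or linear matrix inequalities (LMIs) (Willems and Willems, 1976; Boyd et al., 1994). Closed forms exist for special structures, such as a single fading input (Elia, 2005). Recent continuous-time work describes arbitrary-rate stabilizability (Lü and Wang, 2026) and the stabilizable subspace (Sun et al., 2026). Our starting point is Jia et al. (2025). They formulate the optimal mean-square stabilizing rate, relate it to a nonlinear matrix eigenvalue problem, and compute certified bounds on randomly generated systems. They also point out that the rate depends on the norm placed on the random state.

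Their definition is modeled on the resilient stabilizing rate of Hu et al. (2017), in which an adversary switches between modes. This is the rate for the $L^\infty$ norm, and it is much harder to determine. It contains the joint spectral radius, whose approximation is NP-hard (Tsitsiklis and Blondel, 1997). In worst-case problems of this kind, nonlinear feedback can outperform linear feedback (Blanchini and Megretski, 1999), and exact convex tests take the form of LMI hierarchies (Alves Lima et al., 2025).

Without control, large random systems often have explicit growth rates (May, 1972; Cohen and Newman, 1984; Haagerup and Larsen, 2000; Haagerup and Möller, 2013). Control adds three difficulties. First, the input depends on the very matrices that are reused at every step. Second, the value function is not quadratic for $p\ne2$, and the problem is not convex for $p<1$. Third, the rate refers to an infinite horizon and the worst initial state, whereas random matrix limits describe a fixed horizon.

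We overcome these difficulties for the i.i.d. coefficient ensemble of Assumption 1, with $m/n\to\alpha\in(0,d-1)$. Under that assumption we prove the following.

1. **A closed form for the optimal stabilizing rate.** For $1\le p\le\infty$ and $p$-isotropic noise (Definition 2), the rate tends to $\|\xi\|_p\sqrt{1-\alpha/(d-1)}$. This gives a sharp threshold on the proportion of actuators needed for stabilization. Other noise laws obey explicit two-sided bounds (Theorem 1).

2. **One gain for all these norms.** A constant gain, built from a dimension-free number of value iteration steps, satisfies the corresponding bound along every noise path. For $p$-isotropic noise with $p\geq1$, nonlinear feedback and memory therefore bring no asymptotic improvement.

3. **A scalar Bellman-type characterization.** For switching noise and every $0<p\le\infty$, the limit is given by a control problem with one scalar state. The same holds in mean square for any noise with a positive diagonal second-moment matrix (Theorem 2).

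4. **A transition in the moment order.** Under uniform switching, the limiting rate equals the worst-case rate for all $p$ above a critical order in $(0,1)$, and is strictly smaller below it (Corollary 1).

Section 2 states the problem. Section 3 describes the spectrum of a weighted value iteration. Sections 4 and 5 prove the two theorems, Section 6 works out examples, and Section 7 concludes. The operator-algebraic input is proved in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_p=(\mathbb E|x|^p)^{1/p}$, with the essential supremum for $p=\infty$. The conjugate exponent of $p\geq1$ is $p'$. The symbol $\preceq$ denotes the semidefinite order, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. For a positive vector $z$ and $q\ne0$, put $[z]_q=(\sum_i z_i^q)^{1/q}$ and $[z]_\infty=\max_i z_i$. The set of words of length $k$ in the letters $1,\dots,d$ is $[d]^k$. Constants $c$ and $C$ never depend on $n$ and may change from line to line.

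## 2 Problem Formulation

Fix $d\ge2$ and consider
$$
x_{k+1}=\sum_{i=1}^d\xi_k^i\,(A_ix_k+B_iu_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}
$$
where the $\xi_k$ are independent copies of a random vector $\xi\in\mathbb R^d$. A policy is a sequence of Borel maps $u_k=u_k(x_0,\xi_0,\dots,\xi_{k-1})$.

**Definition 1.** For $0<p\le\infty$, the *optimal stabilizing rate* $\rho_p^*$ is the infimum of all $\rho>0$ for which some policy and some finite $L$ give
$$\|x_k\|_p\le L\rho^k|x_0|\qquad\text{for all }x_0\in\mathbb R^n,\ k\ge0.$$

**Remark.** Take $d=2$ and $\xi=(1,\omega)$ with $\omega\sim\mathcal N(0,\sigma^2)$. Then (1) is the system of Jia et al. (2025), and $\rho_2^*$ is their rate. Random initial states are handled by conditioning on $x_0$.

We speak of *switching noise* if $\xi=a_ie_i$ with probability $\pi_i$, where all $a_i,\pi_i>0$. Then $\rho_\infty^*$ is the resilient stabilizing rate of Hu et al. (2017) for the modes $(a_iA_i,a_iB_i)$.

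Stack the $A_i$ vertically into $\mathbf A$ and the $B_i$ into $\mathbf B$. Put $M=[\mathbf A\ \ \mathbf B]\in\mathbb R^{dn\times(n+m)}$.

**Assumption 1.** The entries of $\sqrt n\,M$ are i.i.d. with a fixed law of mean zero and variance one, which is either Gaussian or of bounded support. Moreover, $m/n\to\alpha\in(0,d-1)$ as $n\to\infty$.

The matrix $M$ is drawn once, independently of the noise, and is known to the controller. Expectations in Definition 1 are over the noise only, so $\rho_p^*$ is a function of $M$. A statement holds *eventually* if, almost surely, it holds for all large $n$. Assumption 1 is in force throughout, and we set
$$t=\frac{\alpha}{d-1},\qquad \kappa=\sqrt{1-t}.$$

**Problem (OSR$_p$).** Determine $\lim_{n\to\infty}\rho_p^*$.

## 3 Spectral Characterization of Weighted Value Iteration

Both theorems rest on quadratic problems whose terminal weight depends on the noise path. This section finds the limiting spectra of their value matrices and bounds their condition numbers uniformly in the horizon.

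### 3.1 Weighted Value Matrices

Since $1+\alpha<d$, there is a constant $c_0$ such that eventually
$$c_0^{-1}I\preceq M^\top M\preceq c_0I; \tag{2}$$
see Appendix A. For a positive-definite $Z$ of size $dn$, define
$$\mathcal S(Z)=\mathbf A^\top Z\mathbf A-\mathbf A^\top Z\mathbf B(\mathbf B^\top Z\mathbf B)^{-1}\mathbf B^\top Z\mathbf A.$$
Its inverse is the upper left $n\times n$ block of $(M^\top ZM)^{-1}$. Hence
$$
\begin{aligned}
x^\top\mathcal S(Z)x&=\min_u\,(\mathbf Ax+\mathbf Bu)^\top Z(\mathbf Ax+\mathbf Bu),\\
x^\top\mathcal S(Z^{-1})^{-1}x&=\min\{z^\top Zz:\ \mathbf A^\top z=x,\ \mathbf B^\top z=0\}.
\end{aligned}\tag{3}
$$
Both maps of $Z$ in (3) are therefore monotone, positively homogeneous and superadditive. If the spectrum of $Z$ lies in $[a,b]$, then those of $\mathcal S(Z)$ and $\mathbf B^\top Z\mathbf B$ lie in $[a/c_0,c_0b]$.

A *weight* of depth $k$ is a positive vector $\theta=(\theta_w)_{w\in[d]^k}$. Its branches are the weights $\theta^{(i)}=(\theta_{iw})_w$ of depth $k-1$. Put $P^\theta=\theta I$ at depth zero, and otherwise
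$$P^\theta=\mathcal S\big(\operatorname{diag}(P^{\theta^{(1)}},\dots,P^{\theta^{(d)}})\big).\tag{4}$$
By dynamic programming,
$$x^\top P^\theta x=\min_{(u_w)}\sum_{w\in[d]^k}\theta_w|z_w|^2,\qquad z_\emptyset=x,\quad z_{wi}=A_iz_w+B_iu_w.\tag{5}$$
In particular, $P^\theta$ is monotone and positively homogeneous in $\theta$.

### 3.2 Comparison with Resampled Coefficients

An *expression* is built from $A_i$, $B_i$, their transposes and identity matrices by finitely many linear combinations, products and inversions. The formula does not depend on $n$. Its *shift* is $+1$ for $A_i$ and $B_i$, $-1$ for their transposes, and $0$ for identities, and is additive under products. Only terms of equal shift may be added. Only symmetric expressions of shift zero may be inverted, and their spectra must lie in a fixed compact subset of $(0,\infty)$ whenever (2) holds. The same spectral bound is required in the two versions introduced next. By Section 3.1, $P^\theta$ is an expression.

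Let $M^{(j)}$, $j\in\mathbb Z$, be independent matrices of the same size as $M$, with i.i.d. $\mathcal N(0,1/n)$ entries. The *resampled version* $Q^{[j]}$ of an expression at time $j$ is defined by
$$A_i^{[j]}=A_i^{(j)},\qquad (A_i^\top)^{[j]}=(A_i^{(j-1)})^\top,\qquad (QQ')^{[j]}=Q^{[j+\operatorname{shift}Q']}\,Q'^{[j]},$$
and likewise for $B_i$. Resampling commutes with linear combinations and inversion. Thus the resampled version of (4) at time zero applies $M^{(0)}$ to branch matrices that depend only on $M^{(1)},M^{(2)},\dots$.

Appendix A constructs operators $A_i^\infty,B_i^\infty$ satisfying (2) in a $C^*$-algebra with a faithful trace $\tau$. We normalize $\tau$ to equal one on the identity of the state space. Substituting these operators gives the *free version* $Q^\infty$ of an expression. The identities (3) hold for them as well. For a tuple $(G_1,\dots,G_d)$, write $G(\xi)=\sum_i\xi^iG_i$.

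**Lemma 1.** Let $Q,G_1,\dots,G_d$ be $n\times n$ expressions, with the $G_i$ of equal shift.

i) Almost surely, $\limsup_n\|Q\|\le\|Q^\infty\|$.

ii) If $Q$ has shift zero, then $n^{-1}\operatorname{Tr}Q^{[0]}\to\tau(Q^\infty)$ almost surely.

iii) There is $c$ such that, for all $k\ge c$ and all unit vectors $\xi_0,\dots,\xi_{k-1}$, the product $\Pi=G(\xi_{k-1})\cdots G(\xi_0)$ satisfies
$$\|\Pi^\infty\|\le k^c\Big(\tau\big((\Pi^\top\Pi)^\infty\big)^{1/2}+e^{-k^2/2}\Big).$$

The proof is in Appendix A. Part ii) adapts the fact that powers of an $R$-diagonal element are distributed as products of free copies (Haagerup and Larsen, 2000). Part iii) is a Haagerup-type inequality.

By ii), the empirical spectral law of $(P^\theta)^{[0]}$ converges to a law $\nu_\theta$. Since $\tau$ is faithful, the support of $\nu_\theta$ is the spectrum of $(P^\theta)^\infty$. Apply i) to $P^\theta-aI$, where $a$ is the midpoint of the convex hull of this support. It follows that the spectrum of $P^\theta$ itself eventually lies in any neighborhood of that convex hull.

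### 3.3 A Scalar Recursion for the Spectrum

For a law $\nu$ with compact support in $(0,\infty)$, let
$$f_\nu(s)=\int\frac{\lambda}{\lambda+s}\,d\nu(\lambda).$$
This is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Denote its inverse by $s_\nu$, and put
$$g_\nu(y)=\frac{y}{1-y}\,s_\nu(y).$$
The function $g_\nu$ extends continuously to $[0,1]$. Its value at $0$ is the mean of $\nu$, and its value at $1$ is the harmonic mean.

In terms of Voiculescu's $S$-transform, $g_\nu(y)=1/S_\nu(-y)$. We use four standard rules for limiting spectral laws (Nica and Speicher, 2006; Haagerup and Möller, 2013; see Collins and Śniady, 2006, for asymptotic freeness in the orthogonal case).

- If $X$ and $W$ are independent and $W$ is orthogonally invariant, the function of $W^{1/2}XW^{1/2}$ is $g_Wg_X$.
- Compression to an independent uniform subspace of relative dimension $a$ replaces $g(y)$ by $g(ay)$.
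- Inversion replaces $g(y)$ by $1/g(1-y)$.
- For Gaussian $M$, the function of $M^\top M$ is $d-(1+\alpha)y$.

**Lemma 2.** Let $M$ be Gaussian and independent of $Z$. Suppose that the spectrum of $Z$ eventually lies in a fixed compact subset of $(0,\infty)$ and has a deterministic limiting law. Then $\mathcal S(Z)$ has a limiting law with
$$g_{\mathcal S(Z)}(y)=(y+\alpha)\,s_Z\Big(\frac{y+\alpha}{d}\Big),\qquad 0\le y\le1.$$
This law is supported in $[g_Z(1)/c_1,\ c_1g_Z(0)]$, where $c_1$ depends only on $d$ and $\alpha$.

*Proof.* Put $\beta=1+\alpha$. Write $M=OW^{1/2}$, where $W=M^\top M$ and $O$ is an independent uniform isometry. The matrix $Y=M^\top ZM=W^{1/2}O^\top ZOW^{1/2}$ has
$$g_Y(y)=(d-\beta y)\,g_Z(\beta y/d).$$
It is orthogonally invariant, and $\mathcal S(Z)^{-1}$ is a corner of $Y^{-1}$ of relative dimension $1/\beta$. Inverting, compressing and inverting again gives
$$g_{\mathcal S(Z)}(y)=g_Y\Big(\frac{y+\alpha}{\beta}\Big)=(d-y-\alpha)\,g_Z\Big(\frac{y+\alpha}{d}\Big),$$
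which is the stated formula.

For the support, rotation invariance lets us take $Z$ diagonal, with entries $\lambda_1\ge\dots\ge\lambda_{dn}$. Consider a Gaussian matrix with variance $1/n$, sides proportional to $n$, and limiting aspect ratio different from one. Its singular values are eventually bounded away from $0$ and $\infty$ (Davidson and Szarek, 2001).

Apply this to the first $j=\lfloor m/2\rfloor$ rows of $\mathbf B$. For each unit $x$, some $u$ with $|u|\le c$ cancels the first $j$ coordinates of $\mathbf Ax+\mathbf Bu$. Thus
$$\|\mathcal S(Z)\|\le c\lambda_{j+1}\le \frac{c\operatorname{Tr}Z}{j+1}.$$
Next apply it to the first $j'=\lceil(dn+n+m)/2\rceil$ rows of $M$. This gives
$$\|\mathcal S(Z)^{-1}\|\le \frac{c}{\lambda_{j'}}\le\frac{c\operatorname{Tr}Z^{-1}}{dn-j'+1}.$$
Both denominators on the right are proportional to $n$, and the support bound follows. ∎

Write $f_\theta,s_\theta,g_\theta$ for the functions of $\nu_\theta$, and $f_i,s_i,g_i$ for those of its branches. The block matrix in (4) has $f=d^{-1}\sum_if_i$. Lemma 2 therefore gives
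$$g_\theta(y)=(y+\alpha)\,\bar s(y),\qquad\text{where}\qquad\sum_if_i(\bar s(y))=y+\alpha.\tag{6}$$

A *flow* of depth $k$ is a family $(y_w)$, indexed by the words of length at most $k$, with $y_\emptyset\in[0,1)$, all other $y_w\in(0,1)$, and
$$\sum_iy_{wi}=y_w+\alpha .$$
Writing $w|j$ for the prefix of length $j$, define
$$H_w=\prod_{j=1}^k\frac{(y_{w|j-1}+\alpha)(1-y_{w|j})}{y_{w|j}},\qquad w\in[d]^k .$$

**Proposition 1.** For every weight $\theta$ and $y\in[0,1)$, there is a flow with $y_\emptyset=y$ such that $g_\theta(y)=\theta_wH_w$ for all $w\in[d]^k$. Conversely, for every flow, the weight $\theta_w=1/H_w$ satisfies $g_\theta(y_\emptyset)=1$.

*Proof.* Both claims are trivial at depth zero, and we use induction. Given $\theta$, put $y_i=f_i(\bar s(y))$ and
$$h_i=\frac{(y+\alpha)(1-y_i)}{y_i}.$$
Then $s_i(y_i)=\bar s(y)$, so (6) reads $g_\theta(y)=h_ig_i(y_i)$ for every $i$. The first claim follows by applying the hypothesis to each branch.

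Given a flow with $y_\emptyset=y$, define $h_i$ by the same formula. The hypothesis and homogeneity give $g_i(y_i)=1/h_i$. Equivalently, $s_i(y_i)=1/(y+\alpha)$ for all $i$. Hence $\bar s(y)=1/(y+\alpha)$ and $g_\theta(y)=1$. ∎

### 3.4 Conditioning Uniformly in the Horizon

Let $v(\theta)=g_\theta(0)$ be the mean of $\nu_\theta$. It is the limiting cost of a typical initial state. We now show that it also controls the best and the worst initial state, provided that the weight varies moderately. Call $\theta$ *$\Lambda$-regular*, for $\Lambda\geq1$, if $\theta_w\le\Lambda\theta_{w'}$ whenever $w$ and $w'$ differ in one letter.

**Proposition 2.** There is $C=C(d,\alpha,\Lambda)$ such that every $\Lambda$-regular weight, of any depth, satisfies
$$C^{-1}v(\theta)I\preceq P^\theta\preceq Cv(\theta)I,$$
both in the free version and eventually.

*Proof.* Put
$$D_\theta(s)=-sf_\theta'(s)=\int\frac{\lambda s}{(\lambda+s)^2}\,d\nu_\theta(\lambda),$$
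and define $D_j$ likewise for the branches. The integrand shows that $D_\theta(se^u)\le e^{|u|}D_\theta(s)$.

The branches are $\Lambda$-regular and satisfy $\theta^{(i)}\le\Lambda\theta^{(j)}$. By monotonicity,
$$f_j(\Lambda s)\le f_i(s)\le f_j(s/\Lambda).$$
Integrating $D_j$ over a logarithmic interval of length $\log\Lambda$ gives
$$|f_i(s)-f_j(s)|\le\Lambda D_j(s).\tag{7}$$

Set $\eta=\min\{\alpha,d-1-\alpha\}/(2d)$ and $\delta=\eta/(4\Lambda)$. We claim that
$$D_\theta(s_\theta(y))\ge\delta\qquad\text{for }y\in[\eta,1-\eta].\tag{8}$$
At depth zero the left side equals $y(1-y)\ge\eta/2$.

Assume (8) for the branches, and let $y\in[0,1]$. The numbers $y_j=f_j(\bar s(y))$ have average $(y+\alpha)/d\in[2\eta,1-2\eta]$. If $y_j\in[\eta,1-\eta]$, then $D_j(\bar s)\ge\delta$ by hypothesis. Otherwise $y_j$ differs from some $y_i$ by at least $\eta$, and (7) gives the same bound. Differentiating the second equation of (6), we obtain
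$$\Big|\frac{d}{dy}\log\bar s\Big|=\frac1{\sum_jD_j(\bar s)}\le\frac1{2\delta},\qquad 0\le y\le1.\tag{9}$$
Now $s_\theta(y)=(1-y)(y+\alpha)\bar s(y)/y$. For $y\in[\eta,1-\eta]$, it follows that
$$\frac1{D_\theta(s_\theta(y))}=-\frac{d}{dy}\log s_\theta\le\frac1{2\delta}+\frac2\eta\le\frac1\delta .$$
This proves (8), and with it (9), at every depth.

By (6) and (9), every $\Lambda$-regular weight satisfies $g_\theta(0)\le e^{1/(2\delta)}g_\theta(1)$. By Lemma 2, the support of $\nu_\theta$ lies between $c_1^{-1}\min_ig_i(1)$ and $c_1\max_ig_i(0)$. The ratio of these numbers is at most $c_1^2\Lambda e^{1/(2\delta)}$, and $v(\theta)$ lies between them. The observation after Lemma 1 transfers the bound to $P^\theta$. ∎

## 4 Closed-Form Characterization of the Optimal Stabilizing Rate

Define
$$\Phi(P)=\mathcal S(I_d\otimes P),\qquad K(P)=\Big(\sum_iB_i^\top PB_i\Big)^{-1}\sum_iB_i^\top PA_i.$$
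For $d=2$, these are the Riccati operator and the gain of Jia et al. (2025) at $\sigma=1$. The closed-loop matrices $F_i(P)=A_i-B_iK(P)$ satisfy
$$\sum_iF_i^\top PB_i=0,\qquad\sum_iF_i^\top PA_i=\sum_iF_i^\top PF_i=\Phi(P).\tag{10}$$
We first construct approximate solutions of the eigenvalue problem $\Phi(P)=\gamma P$.

**Lemma 3.** Let $\gamma=d\kappa^2$ and $0<\gamma_-<\gamma<\gamma_+$. For a sufficiently large integer $r$, the expressions
$$Q_-=\sum_{j=0}^{r-1}\gamma^{-j}\Phi^j(I),\qquad Q_+=\Big(\sum_{j=0}^{r-1}\gamma^{j}\,\Phi^j(I)^{-1}\Big)^{-1}$$
satisfy $\Phi(Q_-)\succeq\gamma_-Q_-$ and $\Phi(Q_+)\preceq\gamma_+Q_+$ in the free version.

*Proof.* The matrix $\Phi^j(I)$ is $P^\theta$ for the weight $\theta\equiv1$ of depth $j$. Its flow from $y_\emptyset=0$ splits equally at each node, so it takes the value $t(1-d^{-l})$ at depth $l$. Proposition 1 gives
$$v(\theta)=\prod_{l=1}^jd\big(1-t+td^{-l}\big)=\gamma^j\prod_{l=1}^j\Big(1+\frac{t\,d^{-l}}{1-t}\Big).$$
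The last product lies between $1$ and a constant. By Proposition 2, there is $c$ with
$$c^{-1}I\preceq\gamma^{-j}\Phi^j(I)\preceq cI\qquad\text{for all }j.$$
Hence $Q_-\succeq(r/c)I$ and $Q_+^{-1}\succeq(r/c)I$. The two superadditivity properties in (3) now give
$$\Phi(Q_-)\succeq\gamma(Q_--I)\succeq\gamma(1-c/r)Q_-,$$
$$\Phi(Q_+)^{-1}\succeq\gamma^{-1}(Q_+^{-1}-I)\succeq\gamma^{-1}(1-c/r)Q_+^{-1}.$$
It remains to take $r$ large. ∎

The next lemma turns a mean-square estimate into an estimate on every path. Call a tuple $G_1,\dots,G_d$ of $n\times n$ expressions of shift one *equivariant* if it has the following property. Replacing each $M^{(j)}$ by $(O_j\otimes I)M^{(j)}$, with $O_j$ any orthogonal $d\times d$ matrix, replaces $G(\xi)^{[j]}$ by $G(O_j^\top\xi)^{[j]}$.

**Lemma 4.** Let $(G_i)$ be equivariant. Suppose that $\sum_iG_i^\top XG_i\preceq\lambda X$ in the free version, for a positive invertible $X$ and some $\lambda>0$. Then, for every $\rho>\sqrt{\lambda/d}$, there is $C$ such that eventually
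$$\|G(\xi_{k-1})\cdots G(\xi_0)\|\le C\rho^k\prod_{j<k}|\xi_j|\qquad\text{for all }k\text{ and all }\xi_j\in\mathbb R^d .$$

*Proof.* It suffices to consider unit vectors. Let $\Pi$ be the product. Each $M^{(j)}$ can be rotated separately without changing the joint law. Hence the law of $\Pi^{[0]}$ does not depend on the choice of unit vectors. By Lemma 1 ii), neither does $\tau((\Pi^\top\Pi)^\infty)$.

Average over the $d^k$ choices $\xi_j\in\{e_1,\dots,e_d\}$ and iterate the hypothesis. This gives
$$\tau\big((\Pi^\top\Pi)^\infty\big)\le\|X\|\,\|X^{-1}\|\,(\lambda/d)^k .$$
By Lemma 1 iii), there is $k_0$ such that $\|\Pi^\infty\|\le\rho^{k_0}/2$ for all products of length $k_0$.

The $G_i$ are bounded under (2), so these products are Lipschitz in $(\xi_j)$, uniformly in $n$. Lemma 1 i), applied on a finite net, shows that eventually all of them satisfy $\|\Pi\|\le\rho^{k_0}$. An arbitrary product splits into blocks of length $k_0$ and a bounded remainder. ∎

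**Definition 2.** For $1\le p<\infty$, the noise is *$p$-isotropic* if $0<\|\xi\|_p<\infty$ and $\mathbb E[|\xi|^{p-2}\xi\xi^\top]$ is a multiple of $I_d$. The integrand is taken to be zero at $\xi=0$. The noise is *$\infty$-isotropic* if $|\xi|$ is a positive constant and $\mathbb E[\xi\xi^\top]$ is a multiple of $I_d$.

For finite $p$, this is the position introduced by Lewis (1978).

**Theorem 1.** Under Assumption 1, let $0<\varepsilon<\kappa$. There is $C=C(d,\alpha,\varepsilon)$ such that the following statements hold eventually.

i) There is a constant gain $K$ such that, under $u_k=-Kx_k$,
$$|x_k|\le C(\kappa+\varepsilon)^k\,|\xi_0|\cdots|\xi_{k-1}|\,|x_0|$$
for every $k$, every $x_0$ and every sequence $\xi_0,\xi_1,\dots$ in $\mathbb R^d$.

ii) Let $1\le p\le\infty$ and $\xi\in L^p$. Let $\zeta=\zeta(\xi)\in L^{p'}$ satisfy $\mathbb E[\zeta\xi^\top]=I_d$. Then
$$\frac{d(\kappa-\varepsilon)}{\|\zeta\|_{p'}}\le\rho_p^*\le(\kappa+\varepsilon)\|\xi\|_p .$$

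In particular, if $1\le p\le\infty$ and the noise is $p$-isotropic, then almost surely
$$\lim_{n\to\infty}\rho_p^*=\|\xi\|_p\sqrt{1-\frac{\alpha}{d-1}} .\tag{11}$$

*Proof.* Choose $\gamma_\pm$ with
$$d(\kappa-\varepsilon)^2<\gamma_-<\gamma<\gamma_+<d(\kappa+\varepsilon)^2,$$
and take $Q_\pm$ from Lemma 3. The sums $\sum_iA_i^\top PA_i$, $\sum_iA_i^\top PB_i$ and $\sum_iB_i^\top PB_i$ are unchanged when $M$ is replaced by $(O\otimes I)M$. By induction, the resampled versions of $Q_\pm$, $\Phi(Q_\pm)$ and $K(Q_\pm)$ are unchanged by all the rotations $O_j$. Therefore the tuples $(F_i(Q_\pm))$ are equivariant.

**Step 1: The upper bound.** Take $K=K(Q_+)$. By (10) and Lemma 3, Lemma 4 applies to $(F_i(Q_+))$ with $X=Q_+$ and $\lambda=\gamma_+$. This proves i). The upper bound in ii) follows from the independence of the $\xi_j$.

**Step 2: The lower bound.** Define the equivariant tuple
$$G_i=Q_-\,F_i(Q_-)\,\Phi(Q_-)^{-1}.$$
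By (10),
$$\sum_iG_i^\top A_i=I,\qquad\sum_iG_i^\top B_i=0,\qquad\sum_iG_i^\top Q_-^{-1}G_i=\Phi(Q_-)^{-1}.\tag{12}$$
In the free version, the last operator is at most $\gamma_-^{-1}Q_-^{-1}$. Hence Lemma 4 applies with $\rho=1/(d(\kappa-\varepsilon))$.

Define a costate by $\varphi_0=x_0$ and $\varphi_{k+1}=G(\zeta(\xi_k))\varphi_k$. Lemma 4 gives
$$\|\varphi_k\|_{p'}\le C\Big(\frac{\|\zeta\|_{p'}}{d(\kappa-\varepsilon)}\Big)^k|x_0| .$$
Consider any policy with $x_k\in L^p$ for all $k$. Other policies do not enter Definition 1. By Hölder's inequality, $\varphi_k^\top x_k$ is integrable. From $\mathbb E[\zeta\xi^\top]=I_d$ and (12),
$$\mathbb E\big[\varphi_{k+1}^\top x_{k+1}\,\big|\,\xi_0,\dots,\xi_{k-1}\big]=\varphi_k^\top\sum_iG_i^\top(A_ix_k+B_iu_k)=\varphi_k^\top x_k .$$
Thus $|x_0|^2=\mathbb E[\varphi_k^\top x_k]\le\|\varphi_k\|_{p'}\|x_k\|_p$, which proves the lower bound in ii).

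**Step 3: Isotropic noise.** For finite $p$, take $\zeta=d|\xi|^{p-2}\xi/\mathbb E|\xi|^p$, with $\zeta(0)=0$. For $p=\infty$, take $\zeta=d\xi/|\xi|^2$. Isotropy gives $\mathbb E[\zeta\xi^\top]=I_d$, and in both cases $\|\zeta\|_{p'}=d/\|\xi\|_p$. Letting $\varepsilon\downarrow0$ along a sequence proves (11). ∎

**Remark.** The gain $K(Q_+)$ is computed from $r$ value iterates, and $r$ does not depend on $n$. It uses no information about the noise. Statement i) also covers dependent or adversarial noise.

## 5 Scalar Bellman-Type Formulation for Problem (OSR$_p$)

We now drop isotropy and allow $p<1$. Consider switching noise, and put
$$b_i=a_i^2\pi_i^{2/p},\qquad q=\frac p{2-p}.$$
Here $q=\infty$ for $p=2$, and $q=-1$ for $p=\infty$. Let $\operatorname{ext}$ mean $\inf$ if $p\le2$ and $\sup$ if $p>2$. For a function $g$ that is positive on $(0,1)$, define
$$
(\mathcal B_pg)(y)=\mathop{\rm ext}_{\substack{y_1,\dots,y_d\in(0,1)\\ y_1+\dots+y_d=y+\alpha}}
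\left[\Big(b_i\,\frac{(y+\alpha)(1-y_i)}{y_i}\,g(y_i)\Big)_{i=1}^d\right]_q,\qquad 0\le y<1.\tag{13}
$$
This operator is monotone and positively homogeneous. It preserves the class of functions bounded away from $0$ and $\infty$. Indeed, the equal split gives one bound. The other holds because every split has an entry at most, and an entry at least, $(y+\alpha)/d$.

Informally, $y$ is the fraction of state directions that the controller has neutralized. Each step adds $\alpha$ to this budget, and the total must be divided among the $d$ possible next modes.

**Theorem 2.** Under Assumption 1, consider switching noise and let $0<p\le\infty$. Then the limit
$$\Gamma_p=\lim_{k\to\infty}\big((\mathcal B_p^k1)(0)\big)^{1/k}$$
exists, and $(\rho_p^*)^2\to\Gamma_p$ almost surely. For $p=2$, the same conclusion holds for any noise with $\mathbb E[\xi\xi^\top]=\operatorname{diag}(b_1,\dots,b_d)\succ0$.

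*Proof.* **Step 1: Finite-horizon bounds.** Let $V_k(x)$ be the infimum of $\|x_k\|_p^2$ over all policies, for $x_0=x$. Let $L_k$ and $U_k$ be its infimum and supremum on the unit sphere. Then
$$L_k^{1/k}\le(\rho_p^*)^2\le U_k^{1/k}.\tag{14}$$
For the left inequality, condition at the times $k,2k,\dots$. Every policy then satisfies $\|x_{jk}\|_p^2\ge L_k^j|x_0|^2$. For the right inequality, fix $U>U_k$. By compactness, finitely many control trees suffice to achieve cost at most $U$ on the whole unit sphere. Extend this choice homogeneously and repeat it every $k$ steps.

**Step 2: Reduction to quadratic problems.** For $w=i_1\cdots i_k$, write $b_w=b_{i_1}\cdots b_{i_k}$. Factor the gains $a_i$ out of the states and inputs. In the notation of (5),
$$\|x_k\|_p^2=\big[(b_w|z_w|^2)_w\big]_{p/2}.$$
For a positive probability vector $\mu$ on $[d]^k$, define the weight
$$\theta^\mu_w=b_w\,\mu_w^{1-2/p}.$$
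Hölder's inequality and its reverse form give $\|x_k\|_p^2=\operatorname{ext}_\mu\sum_w\theta_w^\mu|z_w|^2$. Hence
$$V_k(x)=\mathop{\rm ext}_\mu\ x^\top P^{\theta^\mu}x.\tag{15}$$
For $p\le2$, this is an exchange of infima. For $p>2$, the sum is convex in the controls and is concave and continuous in $\mu$ on the closed simplex, so the minimax theorem applies. Mixing with the uniform law shows that positive $\mu$ suffice.

**Step 3: Reduction to regular weights.** Fix $0<\varepsilon<1$. Given $\mu$, draw a word from it and replace each letter, independently with probability $\varepsilon$, by a uniform letter. The resulting law $\tilde\mu$ satisfies
$$\tilde\mu\ge(1-\varepsilon)^k\mu$$
and is $(d/\varepsilon)$-regular.

Let $\mathcal M$ be the compact set of $(d/\varepsilon)$-regular probability vectors. For $\mu\in\mathcal M$, the weight $\theta^\mu$ is $\Lambda$-regular, with $\Lambda$ independent of $k$. Put $h=(1-\varepsilon)^{-|1-2/p|}$. Then $\theta^{\tilde\mu}\ge h^{-k}\theta^\mu$ if $p>2$, and $\theta^{\tilde\mu}\le h^k\theta^\mu$ if $p\le2$. Restricting the extremum to $\mathcal M$ therefore changes (15) by a factor of at most $h^k$. The same holds for
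$$v_k:=\mathop{\rm ext}_\mu\ v(\theta^\mu).$$

For fixed $k$, finitely many of the weights $\theta^\mu$, $\mu\in\mathcal M$, approximate all the others entrywise within a factor of two. By monotonicity and homogeneity, the bound of Proposition 2 thus holds eventually for all $\mu\in\mathcal M$ at once, with $C$ independent of $k$. Consequently, for each $k$, eventually
$$C^{-1}h^{-2k}v_k\le L_k\le U_k\le Ch^{2k}v_k .$$
Insert this in (14). Let $n\to\infty$, then $k\to\infty$, and then $\varepsilon\downarrow0$ along a sequence. Almost surely,
$$\limsup_n(\rho_p^*)^2\le\liminf_kv_k^{1/k}\le\limsup_kv_k^{1/k}\le\liminf_n(\rho_p^*)^2 .$$
Hence both limits exist and agree.

**Step 4: Evaluation of $v_k$.** We claim that
$$v_k=\operatorname{ext}\big\{[(b_wH_w)_w]_q:\ \text{flows of depth }k\text{ with }y_\emptyset=0\big\}.\tag{16}$$
First let $p\ne2$, so that $1-2/p=-1/q$. Given $\mu$, the flow of Proposition 1 satisfies
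$$\mu_w=\big(b_wH_w/v(\theta^\mu)\big)^q.$$
Summing over $w$ gives $v(\theta^\mu)=[(b_wH_w)_w]_q$.

Conversely, given a flow, put $a=[(b_wH_w)_w]_q$ and $\mu_w=(b_wH_w/a)^q$. This is a probability vector with $\theta_w^\mu=a/H_w$. Proposition 1 gives $v(\theta^\mu)=a$.

For $p=2$, the weight is $\theta=(b_w)$ for every $\mu$. Every flow satisfies $b_w\le a/H_w$ with $a=\max_wb_wH_w$, so $v(\theta)\le a$. Equality holds for the flow of $\theta$. This proves (16).

Optimizing (16) one level at a time gives $v_k=(\mathcal B_p^k1)(0)$, which proves the theorem for switching noise.

Finally, let $p=2$ and $\mathbb E[\xi\xi^\top]=\operatorname{diag}(b_i)$. The dynamic programming operator of (1) is then $P\mapsto\mathcal S(\operatorname{diag}(b_iP))$. So $V_k$ is the same quadratic form as above and is attained by linear gains. The bounds (14), and hence the conclusion, are unchanged. ∎

## 6 Examples

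### 6.1 Gaussian Multiplicative Noise

Let $\xi=(1,\omega)$ with $\omega\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$, and let $\alpha\in(0,1)$. Up to a scalar factor and a rank screening, the random instances of Jia et al. (2025) are the case $n=4$, $m=2$, $\sigma=3/8$ with uniform entries.

By Theorem 2, the squared mean-square rate converges to $\Gamma_2$, computed with $b=(1,\sigma^2)$. Theorem 1 with $\zeta=(1,\omega/\sigma^2)$ gives
$$\frac{4\sigma^2}{1+\sigma^2}\,(1-\alpha)\le\Gamma_2\le(1+\sigma^2)(1-\alpha).$$
At $\sigma=1$ the bounds meet:
$$\rho_2^*\to\sqrt{2(1-\alpha)} .$$
Such a system is eventually mean-square stabilizable if $\alpha>1/2$, and eventually not stabilizable if $\alpha<1/2$. Without noise, one generic input would suffice.

For finite $p\ge1$, the noise is $p$-isotropic exactly when
$$\mathbb E\big[(1+\omega^2)^{p/2-1}(\omega^2-1)\big]=0.$$
The left side is negative for small $\sigma$ and positive for large $\sigma$, so each such $p$ has an isotropic intensity. For example, $p=4$ gives $\sigma=3^{-1/4}$ and
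$$\rho_4^*\to\big(2+2/\sqrt3\big)^{1/4}\sqrt{1-\alpha}.$$

### 6.2 Uniform and Adversarial Switching

Let $a_i=1$ and $\pi_i=1/d$. This noise is $p$-isotropic for all $p\ge1$. By Theorem 1, the resilient rate and the mean-square rate have the same limit $\kappa$. Theorem 2 shows that this equality extends into the nonconvex range, but not through all of it.

**Corollary 1.** For uniform switching, $\Gamma_p$ is nondecreasing in $p$, and
$$\Gamma_p=1-\frac{\alpha}{d-1}\qquad\text{for all }p\ge p_0:=\frac{2}{\dfrac{d-1}{\alpha}+\dfrac d{d-1}}.$$
Moreover, $p_0<1$, and $\Gamma_p\to0$ as $p\to0$.

*Proof.* Monotonicity is inherited from the norms $\|\cdot\|_p$, and $\Gamma_\infty=\kappa^2$ by (11). Both terms in the denominator of $p_0$ exceed one, so $p_0<1$. For $p<2$, put $\bar y=(y+\alpha)/d$. Then (13) becomes
$$(\mathcal B_pg)(y)=\bar y\,\inf\Big(\frac1d\sum_i\Big(\frac{1-y_i}{y_i}\,g(y_i)\Big)^q\Big)^{1/q}.$$

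Take $p=p_0$, so that $1/q=1/t+1/(d-1)$. Let $\psi(y)=y(1-y)^{1/q}$ and $g(y)=\psi(y)/(1-y)\le1$. Every split gives the same value, namely $(\mathcal B_pg)(y)=\psi(\bar y)$.

We have $\bar y=y/d+(1-1/d)t$, and $\psi$ is log-concave. Hence
$$\psi(\bar y)\ge\psi(y)^{1/d}\psi(t)^{1-1/d}.$$
The function $\psi(y)(1-y)^{-d/(d-1)}=y(1-y)^{1/t-1}$ is maximal at $y=t$. Therefore
$$\psi(t)^{1-1/d}\ge\psi(y)^{1-1/d}\,\frac{1-t}{1-y}.$$
Together these give $\mathcal B_pg\ge\kappa^2g$. Thus $(\mathcal B_p^k1)(0)\ge\kappa^{2k-2}\psi(\alpha/d)$, and $\Gamma_{p_0}\ge\kappa^2$. Monotonicity gives equality for all $p\ge p_0$.

For the last claim, fix a small $\delta>0$. At each node take $y_1=\min\{y+\alpha/2,\,1-\delta\}$, and divide the remainder equally. The other entries lie in $[t/2,\ t+\delta]\subset(0,1)$. All factors $\bar y(1-y_i)/y_i$ are therefore at most a constant $C$ that does not depend on $p$ or $\delta$.

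After $N=\lceil2/\alpha\rceil$ consecutive letters $1$, the flow equals $1-\delta$, so the last factor is at most $C\delta$. Letting $\delta\downarrow0$ gives $\mathcal B_p^N1\le C^N(1-d^{-N})^{1/q}$. Hence
$$\Gamma_p\le C(1-d^{-N})^{1/(qN)},$$
which tends to zero as $p\to0$. ∎

## 7 Conclusion

For large systems with i.i.d. Gaussian or bounded coefficients and a proportional number of inputs, we found the optimal stabilizing rate in two settings. For $p$-isotropic noise with $p\ge1$, it has the closed form (11), and one linear gain is nearly optimal in all these norms. For switching noise at every moment order, and for mean-square stabilization at every positive noise intensity, it is given by a scalar Bellman-type recursion.

For other noise laws with $p\ge1$, we proved only the bounds of Theorem 1. Determining the limit in that case remains open, as do the exact critical order in Corollary 1 and the speed of convergence in $n$.

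## References

Alves Lima, T., Della Rossa, M., and Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.

Athans, M., Ku, R., and Gershwin, S. B. (1977). The uncertainty threshold principle. *IEEE Trans. Automat. Control*, 22.

Blanchini, F. and Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44.

Boyd, S., El Ghaoui, L., Feron, E., and Balakrishnan, V. (1994). *Linear Matrix Inequalities in System and Control Theory*. SIAM.

Bożejko, M. (1991). A $q$-deformed probability, Nelson's inequality and central limit theorems. In *Nonlinear Fields: Classical, Random, Semiclassical*. World Scientific.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34. arXiv:2201.05142.

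Cohen, J. E. and Newman, C. M. (1984). The stability of large random matrices and their products. *Ann. Probab.*, 12.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Elia, N. (2005). Remote stabilization over fading channels. *Systems Control Lett.*, 54.

Fan, Z., Sun, Y., and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49. arXiv:1903.09592.

Haagerup, U. (1979). An example of a non nuclear $C^*$-algebra, which has the metric approximation property. *Invent. Math.*, 50.

Haagerup, U. and Larsen, F. (2000). Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 176.

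Haagerup, U. and Möller, S. (2013). The law of large numbers for the free multiplicative convolution. In *Operator Algebra and Dynamics*. Springer. arXiv:1211.4457.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162.

Hu, J., Shen, J., and Lee, D. (2017). Resilient stabilization of switched linear control systems against adversarial switching. *IEEE Trans. Automat. Control*, 62.

Jia, H., Ni, Y.-H., and Wang, G. (2025). Stabilizing rate of stochastic linear systems with multiplicative noise. arXiv:2512.06349.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*, 63.

Lü, Q. and Wang, Y. (2026). A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975.

May, R. M. (1972). Will a large complex system be stable? *Nature*, 238.

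Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Ranade, G. and Sahai, A. (2019). Control capacity. *IEEE Trans. Inform. Theory*, 65.

Shlyakhtenko, D. (1999). $A$-valued semicircular systems. *J. Funct. Anal.*, 166.

Sun, J., Yuan, L., and Zuo, X. (2026). Maximal stabilizable subspace of stochastic linear systems. arXiv:2612.42254.

Tsitsiklis, J. N. and Blondel, V. D. (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems*, 10.

Willems, J. L. and Willems, J. C. (1976). Feedback stabilizability for stochastic systems with state and control dependent noise. *Automatica*, 12.

## Appendix A: Proof of the Comparison with Resampled Coefficients

### A.1 The free version and norms of polynomials

A family of matrices *converges strongly* if the normalized trace and the norm of every $*$-polynomial in it converge to those of a limiting family. We use three published results.

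**(F1)** (Fan et al., 2021, Section 4.2 of the arXiv version.) Independent Gaussian orthogonal ensemble (GOE) matrices, together with a strongly convergent deterministic family, converge strongly almost surely. Their limits are free semicircular elements, free from the limit of the deterministic family.

**(F2)** (Brailovskaya and van Handel, 2024, Section 2.2.1.) Let $X=Z_0+\sum_jZ_j$ be self-adjoint of size $N'$, where $Z_0$ is deterministic and the $Z_j$ are independent, centered, self-adjoint and of norm at most $R$. Let $X_G$ be the Gaussian matrix with the same mean and covariance. Put
$$\varsigma^2=\|\mathbb E(X-Z_0)^2\|,\qquad\varsigma_*^2=\sup_{|a|=|b|=1}\mathbb E|a^*(X-Z_0)b|^2.$$
With probability at least $1-N'e^{-h}$, the Hausdorff distance between the spectra of $X$ and $X_G$ is at most
$$C\big(\varsigma_*h^{1/2}+R^{1/3}\varsigma^{2/3}h^{2/3}+Rh\big).$$

**(F3)** (Linearization; Haagerup and Thorbjørnsen, 2005.) Suppose that the spectrum of every self-adjoint linear pencil in a family, with constant matrix coefficients, eventually lies in any neighborhood of the spectrum of the limiting pencil. Then $\limsup\|Q\|\le\|Q^\infty\|$ for every $*$-polynomial $Q$. Strong convergence implies this spectral inclusion.

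Let $N=2n+m$ and $\mathbb R^N=\mathbb R^n\oplus\mathbb R^m\oplus\mathbb R^n$. Let $E_x$ and $E_u$ project onto the first two summands. Let $J$ map the third summand identically onto the first, and vanish on the others. These matrices generate an algebra $\mathcal D\cong M_2(\mathbb C)\oplus\mathbb C$. The normalized traces converge to a faithful trace on $\mathcal D$.

For independent GOE matrices $X_i$ of size $N$, the matrices $\sqrt{N/n}\,JX_iE_x$ and $\sqrt{N/n}\,JX_iE_u$ are Gaussian $A_i$ and $B_i$, padded with zeros. Take free semicircular elements $X_i^\infty$, free from $\mathcal D$, in the reduced free product with its faithful trace $\tau_0$. Define
$$A_i^\infty=\sqrt{2+\alpha}\,JX_i^\infty E_x,\qquad B_i^\infty=\sqrt{2+\alpha}\,JX_i^\infty E_u,\qquad\tau=\tau_0/\tau_0(E_x).$$

In the Gaussian case, (F1) gives
$$\limsup_n\|Q\|\le\|Q^\infty\|\quad\text{almost surely, for every polynomial }Q.\tag{17}$$
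For bounded entries, consider a self-adjoint pencil in the $A_i$, the $B_i$, their transposes and $\mathcal D$. It has $\varsigma=O(1)$ and $\varsigma_*,R=O(n^{-1/2})$. By (F2) with $h=3\log n$ and the Borel–Cantelli lemma, its spectrum is within $o(1)$ of the Gaussian one. Then (F1) and (F3) give (17) in this case too.

The free version of $M^\top M$ has a Marchenko–Pastur law with endpoints $(\sqrt d\pm\sqrt{1+\alpha})^2$. Applying (17) to $M^\top M-(d+1+\alpha)I$ proves (2).

### A.2 A Haagerup-type inequality

The following estimate is due to Haagerup (1979) for free groups and to Bożejko (1991) for semicircular systems. We repeat the argument to allow coefficients in $\mathcal D$.

**Lemma A.1.** A polynomial $Q$ of degree at most $D$ in the $X_i^\infty$, with coefficients in $\mathcal D$, satisfies
$$\|Q\|\le c(D+1)^2\,\tau_0(Q^*Q)^{1/2}.$$

*Proof.* Use the Fock representation (Shlyakhtenko, 1999), with trace vector $\Omega$. There $X_i^\infty=\ell_i+\ell_i^*$, where
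$$\ell_i^*f\ell_j=\delta_{ij}\tau_0(f),\qquad\ell_i^*f\Omega=0\qquad(f\in\mathcal D).$$
Let $(f_a)$ be a self-adjoint orthonormal basis of $L^2(\mathcal D,\tau_0)$. The operators $f_a\ell_i$ are isometries with mutually orthogonal ranges. So are their products $T_{\mathbf a}$ of any fixed length.

By these relations and induction on the degree, $Q$ is a sum over $r\le D$ of Wick polynomials
$$\sum_{a_0,i_1,\dots,i_r,a_r}z_r(a_0,i_1,\dots,i_r,a_r)\sum_{j=0}^rf_{a_0}\ell_{i_1}\cdots\ell_{i_j}\,f_{a_j}\,\ell_{i_{j+1}}^*\cdots\ell_{i_r}^*f_{a_r}.$$
Applying $Q$ to $\Omega$ shows that $\sum_r|z_r|^2=\tau_0(Q^*Q)$, where $|z_r|$ is the Euclidean norm of the coefficient array.

For fixed $r$, $j$ and $a_j$, the remaining sum has the form $\sum z_{\mathbf a\mathbf b}T_{\mathbf a}f_{a_j}T_{\mathbf b}^*$. Its norm is at most $\|f_{a_j}\|\,|z_r|$. There are at most $(D+1)^2\dim\mathcal D$ such sums. ∎

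### A.3 Proof of Lemma 1

If $X$ has spectrum in $[c^{-1},c]$, then
$$X^{-1}=c^{-1}\sum_{j\ge0}(I-X/c)^j,$$
and the series converges geometrically. Truncate these series from the innermost inverse outward. For small $\delta$, every expression is then within $\delta$ of a polynomial expression of the same shift and of degree at most $c\log^c(1/\delta)$. The same polynomial works for the original, resampled and free versions, whenever (2) holds for the finitely many matrices involved. Part i) now follows from (17).

For ii), it suffices to treat a monomial of shift zero. By the Wick formula, $\tau(Q^\infty)$ is a sum over the noncrossing pairings that match each $A_i$ with an $A_i^\top$ and each $B_i$ with a $B_i^\top$. Each pairing contributes a power of $\alpha$, with one factor for each unconstrained input index. The limit of $n^{-1}\operatorname{Tr}Q^{[0]}$ is the same sum, restricted to pairings whose matched letters use the same matrix $M^{(j)}$.

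In a noncrossing pairing, the letters between two matched letters are matched among themselves. They therefore have total shift zero. By the definition of resampling, the two matched letters use the same $M^{(j)}$. The restriction is thus automatic, and ii) follows.

For iii), approximate each $G_i$ within $e^{-k^2}$ by a polynomial of degree at most $k^c$. Let $\Pi'$ be the corresponding product. It has degree at most $k^{c+1}$, and for large $k$,
$$\|\Pi^\infty-\Pi'^\infty\|\le kC^ke^{-k^2}\le e^{-k^2/2},$$
uniformly in the unit vectors. Apply Lemma A.1 to $\Pi'^\infty$, and use this error bound in both the operator norm and the $L^2(\tau)$ norm. After increasing $c$, this gives iii). ∎
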